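# A Short Proof of the Oracle Transfer Bound for Low-Rank and Sparse Panel VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Michailidis bound the error of a transfer learning estimator for panel vector autoregressions that pools pretrained estimates and then corrects them on target data. We give a short proof of their rate. Their irrepresentable condition makes pretraining nearly diagonal, so pooling reduces to averaging scalar ratios. The correction step then needs one deterministic comparison with the zero correction. The printed theorem cannot be proved verbatim: we give counterexamples concerning its norm for source similarity, its unspecified pretraining penalty, and its target penalty levels. Our bound covers all penalty levels. When the pretraining bias is within the claimed rate, it yields that rate for exactly those target penalties for which the rate is valid. With low-bias pretraining and a target penalty that dominates the noise, it also removes the second term of the original bound.

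## Introduction

A common design in high-dimensional transfer learning (TL) is to build an initial estimate from auxiliary sources and adjust it by a penalized fit to the target sample. Bastani (2021) and Li et al. (2022) developed this design for sparse regression. Takada and Fujisawa (2020) studied $\ell_1$ shrinkage towards a given source estimate, and Ma and Safikhani (2025) treated vector autoregressions (VAR) with a common low-rank component.

The closest work is the manuscript of Xu and Michailidis on data-secure TL, cited below as XM. It uses the panel model of Xu and Michailidis (2025),

$$X_t^m=A_mX_{t-1}^m+\epsilon_t^m,\quad \epsilon_t^m\sim N(0,\Sigma_m);\qquad A_m=W_m\Phi+S_m. \tag{1}$$

Here $X_t^m\in\mathbb R^p$, each innovation is independent of the past, $W_m$ is diagonal, $\Phi$ has low rank, and $S_m$ is sparse. The sources $m=1,\dots,M$ have length $T_m=T$, and the target $m=0$ has length $T_0$.

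The main theorem of XM (their Theorem 1.1) bounds the error in $(W_0,S_0)$ when the informative sources are known. Its proof, the only one we know of, uses Schur complements, deviation bounds involving inverse Gram matrices, and a two-case Lasso analysis. Our argument differs as follows.

- **Scalar Pretraining Errors:** Each coordinate of a source error is a scalar ratio plus a small remainder. No Gram matrix is inverted, and $W$ and $S$ are treated together. The tool is the random-partition identity from decoupling (Bourgain and Tzafriri, 1987).

- **Median Screening by Counting:** The algorithm selects its support by a median vote, as in Wang et al. (2014). A large entry can lose this vote only if a quarter of the sources have a large remainder there.

- **Deterministic Correction:** We compare the fitted correction with zero, whereas XM compare it with the true correction. This is the slow-rate argument of Koltchinskii et al. (2011, Theorem 1) at the origin. It needs no case split and no concentration for the target series.

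- **Necessary Repairs:** The printed theorem is false in three respects. We give a counterexample for each and prove the corrected statement with the original rate.

Section 1 states the algorithm and the theorem, Section 2 explains the repairs, and Section 3 concludes. Appendices A and B contain the whole proof and use no lemma of XM. Appendix C verifies the counterexamples.

**Notation** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\Pi_G$ keeps the coordinates in $G$. A pair $\theta=(W,S)=(\theta^W,\theta^S)$ is regarded as a vector with $p+p^2$ coordinates, so $\|\theta\|^2=\|W\|_F^2+\|S\|_F^2$. The rows of $\Phi$ and of its pretrained estimate $\widehat\Phi$ are $\phi_i'$ and $\widehat\phi_i'$. Constants, including those in $\lesssim$, depend only on the constants in the assumptions, and $p\ge2$.

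## 1 Estimation with Known Informative Sources

Write $\theta_m=(W_m,S_m)$. We are given nonempty sets of sources $\mathcal A_W$ and $\mathcal A_S$, with union $\mathcal A$, such that

$$\|W_m-W_0\|_F\le h_W\quad(m\in\mathcal A_W),\qquad \|S_m-S_0\|_F\le h_S\quad(m\in\mathcal A_S). \tag{2}$$

### 1.1 The Oracle Algorithm

Arrange the data in $p\times T_m$ matrices satisfying $Y_m=A_mX_m+\epsilon_m$, and put

$$\Gamma_m=\frac{X_mX_m'}{T_m},\quad N_m=\frac{\epsilon_mX_m'}{T_m},\quad L\theta=W\widehat\Phi+S,\quad \ell_m(\theta)=\frac{\|Y_m-(L\theta)X_m\|_F^2}{2T_m}.$$

The estimate $\widehat\Phi$ may depend on the data. For $\tau\ge0$ and fixed sets $K_m\supset\operatorname{supp}(S_m)$, the pretrained estimates are

$$\widehat\theta_m=(\widehat W_m,\widehat S_m)\in\operatorname{argmin}\{\ell_m(\theta)+\tau\|S\|_1:\operatorname{supp}(S)\subset K_m\}. \tag{3}$$

When $K_m$ contains all entries, this is the Lasso analyzed in Appendix A of XM. Smaller sets $K_m$ let us also cover least-squares refits.

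The algorithm of XM has two steps.

1. *Pooling.* With $\mathcal P=\operatorname{supp}(\operatorname{median}_{m\in\mathcal A_S}|\widehat S_m|)$, set
$$\bar W_0=\operatorname{mean}_{m\in\mathcal A_W}\widehat W_m,\qquad \bar S_0=\Pi_{\mathcal P}\operatorname{mean}_{m\in\mathcal A_S}\widehat S_m,\qquad\bar\theta_0=(\bar W_0,\bar S_0).$$

2. *Correction.* Set $\widehat\theta_0=\bar\theta_0+\widehat\delta$, where $\widehat\delta$ minimizes $\ell_0(\bar\theta_0+\delta)+p_\lambda(\delta)$.

We allow $p_\lambda$ to be any seminorm, including XM's Lasso penalty $\lambda^W\|\delta^W\|_1+\lambda^S\|\delta^S\|_1$. The target noise left uncovered by the penalty is

$$\kappa_\lambda=\sup_{\|v\|\le1}\{\langle N_0,Lv\rangle-p_\lambda(v)\}\ge0.$$

### 1.2 Properties of the Estimator

The following conditions concern $m\in\mathcal A\cup\{0\}$.

*Assumption* 1 (Stationarity). The source series are independent and stationary, and their innovation covariances and spectral densities are uniformly bounded in norm. Also $\|W_m\|\lesssim1$ and $\log|\mathcal A|\lesssim\log p$.

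*Assumption* 2 (Convexity). For constants $\alpha,\beta>0$, we have $\beta I\preceq\Gamma_m\preceq\alpha I$.

*Assumption* 3. The matrices $\Phi$ and $\widehat\Phi$ have unit rows and rank at most $r\le p$.

*Assumption* 4. We have $\max_i\|\widehat\phi_i-\phi_i\|\lesssim\nu:=\sqrt{r/(MT)}$.

*Assumption* 5. Each row of $S_m$ and $\widehat S_m$ has at most $k$ nonzero entries, where $1\le k\lesssim s/p$.

*Assumption* 6 (Irrepresentability). For a fixed $\eta\le1/2$ with $\eta^2\lesssim p/(|\mathcal A_W|s\log p)$, every $J\subset\{1,\dots,p\}$ with $|J|\le2k$ satisfies

$$\|(\Gamma_m)_{J^cJ}(\Gamma_m)_{JJ}^{-1}\|\le\eta,\qquad \max_i\|\Pi_J\widehat\phi_i\|\le\eta.$$

*Remark* 1.1. Assumptions 2–5 come from XM's assumptions with the same numbers and their display (16). Assumption 6 spells out the irrepresentable conditions that their theorem leaves implicit. It follows from their Assumption 7, the conditions on $\eta$ in their Lemma A.1 and Proposition A.1(1), and the incoherence used to prove that lemma. Assumption 1 is used, in part tacitly, in their Appendix A. We need neither their condition $\eta\lesssim|\mathcal A_S|^{-1/4}$ nor stationarity of the target.

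Define

$$\rho_W=\sqrt{\frac{rp}{MT}}+\sqrt{\frac{p}{|\mathcal A_W|T}},\qquad \rho_S=\sqrt{\frac{rs}{MT}}+\sqrt{\frac{s\log p}{|\mathcal A_S|T}}.$$

The rate claimed by XM is

$$\mathcal R=\max\left\{(\rho_W+h_W+\rho_S+h_S)^2,\ \sqrt{\frac p{T_0}}(\rho_W+h_W)+\sqrt{\frac{s\log p}{T_0}}(\rho_S+h_S)\right\}.$$

Assumptions 2–6 involve random quantities, so let $\mathcal E$ be the event on which they hold.

**Theorem 1.1.** *Suppose Assumption 1 holds. There are constants $c_1,c_2$ such that on $\mathcal E$, outside an event of probability at most $c_2/p$, for all $\tau$ and $p_\lambda$,*

$$\|\widehat\theta_0-\theta_0\|\le c_1\big(\rho_W+h_W+\rho_S+h_S+\tau\sqrt s+\kappa_\lambda\big), \tag{4}$$

$$\kappa_\lambda\le c_1\big(\|\widehat\theta_0-\theta_0\|+\rho_W\big). \tag{5}$$

*Consequently, when $s\tau^2\lesssim\mathcal R$, the bound*

$$\|\widehat W_0-W_0\|_F^2+\|\widehat S_0-S_0\|_F^2\lesssim\mathcal R \tag{6}$$

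*holds if and only if $\kappa_\lambda^2\lesssim\mathcal R$.*

*Remark* 1.2 (Target penalty). Let $g=\operatorname{diag}(N_0\widehat\Phi')\in\mathbb R^p$. For the Lasso,

$$\kappa_\lambda^2=\sum_i(|g_i|-\lambda^W)_+^2+\sum_{i,l}(|(N_0)_{il}|-\lambda^S)_+^2.$$

Thus $\kappa_\lambda=0$ whenever $\lambda^W\ge\|g\|_\infty$ and $\lambda^S\ge\|N_0\|_\infty$. No upper bound on either level is needed.

XM's proof treats the $W$-penalty as $\lambda^W\sqrt p\,\|\delta^W\|_F$ and assumes $\lambda^W\sqrt p\ge2\|g\|$ and $\lambda^S\ge2\|N_0\|_\infty$. For that penalty, half of these levels already gives $\kappa_\lambda=0$.

*Remark* 1.3 (Pretraining penalty). The condition $s\tau^2\lesssim\mathcal R$ holds in each of the following cases.

1. $\tau\lesssim\sqrt{\log p/(|\mathcal A_S|T)}$. This is the size at which the subgradient term in XM's Proposition A.1(2) can be absorbed into $\rho_S$.
2. The sources are refitted by least squares on their supports, so $K_m=\operatorname{supp}(S_m)$ and $\tau=0$. Algorithm 1 of Xu and Michailidis (2025) returns this estimate whenever it selects the correct supports.
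3. $\tau\lesssim\sqrt{\log p/T}$ and the target is short, meaning $|\mathcal A_S|T_0\lesssim T$. Indeed, $\mathcal R\ge s\log p/\sqrt{|\mathcal A_S|TT_0}$.

In the first two cases, if $\kappa_\lambda=0$, the first term of $\mathcal R$ alone bounds the squared error.

## 2 Necessity of the Repairs

The printed theorem of XM uses the spectral norm in (2), although its proof uses the Frobenius norm. It places no condition on $\tau$. Of the target penalty it asks only that

$$\lambda^W\ge\frac{\|N_0\|}{2\sqrt p},\qquad\lambda^S\ge\frac{\|N_0\|_\infty}{2}. \tag{7}$$

Each of these features alone can make (6) fail.

**Proposition 2.1.** *In each case below there is a sequence of models with $p\to\infty$, with the Lasso in both stages and (7) satisfied, such that Assumption 1 holds, $P(\mathcal E)\to1$, and $\|\widehat\theta_0-\theta_0\|^2/\mathcal R\to\infty$ in probability. XM's Assumptions 1–5 and 7 also hold with probability tending to one.*

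1. *The spectral norm is used in (2), while $\kappa_\lambda=0$ and $s\tau^2\lesssim\mathcal R$.*
2. *The pretraining level is $\tau\asymp\sqrt{\log p/T}$, while (2) holds and $\kappa_\lambda=0$.*
3. *The level $\lambda^W$ is $C\|N_0\|/\sqrt p$ for any fixed $C\ge1/2$, while (2) holds and $s\tau^2\lesssim\mathcal R$.*

The second case reflects the known fact that averaging does not remove Lasso bias (Lee et al., 2017).

## 3 Conclusions

The oracle rate is attained by the pooling step, up to the pretraining bias $\tau\sqrt s$. A correction whose penalty dominates the target noise preserves that rate for a deterministic reason. Separating these two facts shortens the proof and identifies the tuning conditions missing from the printed statement.

## References

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science 67*(5), 2964–2984.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics 43*(4), 1535–1567.

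Bourgain, J. and L. Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics 57*, 137–224.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters 8*, 233–248.

Koltchinskii, V., K. Lounici, and A. B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics 39*(5), 2302–2329.

Lee, J. D., Q. Liu, Y. Sun, and J. E. Taylor (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research 18*(5), 1–30.

Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B 84*(1), 149–173.

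Ma, M. and A. Safikhani (2025). Transfer learning for high-dimensional reduced rank time series models. *AISTATS*, PMLR 258, 2926–2934.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability 18*, 1–9.

Takada, M. and H. Fujisawa (2020). Transfer learning via $\ell_1$ regularization. arXiv:2006.14845.

Wang, X., P. Peng, and D. Dunson (2014). Median selection subset aggregation for parallel inference. arXiv:1410.6604.

Xu, Y. and G. Michailidis (2025). Joint learning of panel VAR models with low rank and sparse structure. arXiv:2509.15402.

Xu, Y. and G. Michailidis (XM). Data-secure transfer learning in heterogeneous low-rank and sparse panel VAR models. Manuscript.

## A Expansion of the Pretrained Estimates

Put $\omega=\sqrt{\log p/T}$ and $\rho=\rho_W+\rho_S$. We may assume that $\mathcal E$ is nonempty. Then $T\ge p$ by Assumption 2, and $\eta\ge p^{-1/2}$ because $\widehat\phi_i$ is a unit vector. Hence

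$$p\lesssim s,\qquad \nu,\omega\le1,\qquad T^{-1/2}\le\eta,\qquad(\nu+\eta\omega)\sqrt s\lesssim\rho. \tag{8}$$

On $\mathcal E$ we also have $\|Lv\|_F\le\sqrt2\|v\|$ for all $v$, and

$$A_m=L\theta_m+F_m,\qquad F_m=W_m(\Phi-\widehat\Phi),\qquad\|F_m\|_F\lesssim\nu\sqrt p\le\rho_W. \tag{9}$$

Let $j$ index the coordinates of $\theta$. Set $B_j=e_i\phi_i'$ for the coordinate $W_{ii}$ and $B_j=e_ie_l'$ for the coordinate $S_{il}$. Define

$$\xi_{m,j}=\langle B_j,N_m\rangle,\qquad d_{m,j}=\langle B_j'B_j,\Gamma_m\rangle,\qquad\zeta_{m,j}=\xi_{m,j}/d_{m,j},$$

except that $\xi_{m,j}=\zeta_{m,j}=0$ for $S$-coordinates outside $K_m$. On $\mathcal E$, every $d_{m,j}$ lies in $[\beta,\alpha]$.

Call a set of matrix entries *thin* if it has at most $2k$ entries in each row. Call a pair $v$ thin if $\operatorname{supp}(v^S)$ is thin. The first lemma says that the loss is nearly diagonal on thin pairs.

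**Lemma A.1.** *On $\mathcal E$, thin pairs $u,v$ satisfy $\|Lv\|_F^2\ge\|v\|^2/2$ and*

$$\Big|\langle(Lv)\Gamma_m,Lu\rangle-\sum_jd_{m,j}u_jv_j\Big|\lesssim(\eta+\nu)\|u\|\|v\|.$$

*Proof.* Drop $m$. Write row $i$ of $Lu$ as $a\widehat\phi_i+x$ and row $i$ of $Lv$ as $b\widehat\phi_i+y$, where $x,y$ are $2k$-sparse. The first claim follows from $|\widehat\phi_i'y|\le\eta\|y\|$ and $\eta\le1/2$.

Let $D$ be the diagonal part of $\Gamma$. For a uniformly random subset $J\subset\{1,\dots,p\}$,

$$(\Gamma-D)y=4\,\mathbb E_J[\Pi_{J^c}\Gamma\,\Pi_Jy].$$

Assumption 6, applied to $J\cap\operatorname{supp}(y)$, therefore gives $\|(\Gamma-D)y\|\le4\alpha\eta\|y\|$. Since $Dy$ is $2k$-sparse, it follows that $|\widehat\phi_i'\Gamma y|\le5\alpha\eta\|y\|$. The same holds for $x$. Row $i$ contributes

$$ab(\widehat\phi_i'\Gamma\widehat\phi_i-\phi_i'\Gamma\phi_i)+a\widehat\phi_i'\Gamma y+b\widehat\phi_i'\Gamma x+x'(\Gamma-D)y$$

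to the difference in the lemma. Its absolute value is $\lesssim(\eta+\nu)(|a|+\|x\|)(|b|+\|y\|)$. Sum over rows by Cauchy–Schwarz. □

We need two facts about a quadratic form $Q=Z'BZ$ in a centered Gaussian vector $Z$. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1): with probability at least $1-2e^{-x}$,

$$|Q-\mathbb EQ|\le C\|\operatorname{Cov}Z\|\,\big(\|B\|_F\sqrt x+\|B\|x\big).$$

The second is a weak special case of Carbery and Wright (2001). We prove it by the classical characteristic-function method.

**Lemma A.2.** *If $\mathbb EQ\ne0$ and $0<c\le1/2$, then $P(|Q|\le c|\mathbb EQ|)\le4c^{2/5}$.*

*Proof.* Call the probability $q$, and put $a=c|\mathbb EQ|$ and $v^2=\operatorname{Var}Q$. Diagonalize $Q=\sum_i\mu_iz_i^2$ with independent standard normal $z_i$. Then $|\mathbb Ee^{\mathrm itQ}|=\prod_i(1+4\mu_i^2t^2)^{-1/4}\le(v|t|)^{-1/2}$. With a further independent standard normal $z$,

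$$q\le\sqrt e\,\mathbb Ee^{-Q^2/(2a^2)}=\sqrt e\,\mathbb Ee^{\mathrm izQ/a}\le\sqrt e\,\mathbb E|z|^{-1/2}\sqrt{a/v}\le3\sqrt{a/v}.$$

Chebyshev's inequality gives $q\le4v^2/(\mathbb EQ)^2$. Multiplying this by the fourth power of the first bound gives $q^5\le324c^2$. □

**Lemma A.3.** *There are constants $c,C>0$ such that the following hold on $\mathcal E$, outside an event of probability $O(1/p)$.*

1. *For every $m\in\mathcal A$, $\|\xi_m\|_\infty\lesssim\omega$ and $\|N_m\|_F\lesssim\sqrt p$.*
2. *$\|\operatorname{mean}_{\mathcal A_W}\zeta_m^W\|_F+\sqrt s\,\|\operatorname{mean}_{\mathcal A_S}\zeta_m^S\|_\infty\lesssim\rho$.*
3. *For each entry with $|S_{0,j}|\ge C\omega/\sqrt{|\mathcal A_S|}$, fewer than a quarter of the $m\in\mathcal A_S$ satisfy $|S_{0,j}+\zeta_{m,j}|\le c|S_{0,j}|$.*

*Proof.* The covariance matrix of a segment of a stationary series has norm at most $2\pi$ times the supremum norm of its spectral density (Basu and Michailidis, 2015, Proposition 2.3). By Assumption 1, the stacked observations and innovations of any $n$ sources thus have a covariance of bounded norm.

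Let $V_m$ stand for either $N_m$ or $\Gamma_m$, and take fixed matrices with $\|H_m\|_F\lesssim1$. Then $\operatorname{mean}_m\langle H_m,V_m\rangle$ is a quadratic form with $nT$ blocks $H_m/(nT)$ in distinct block rows and columns. For $0<x\lesssim nT$, Hanson–Wright gives

$$|\operatorname{mean}_m\langle H_m,V_m-\mathbb EV_m\rangle|\lesssim\sqrt{x/(nT)}\quad\text{with probability at least }1-2e^{-x}. \tag{10}$$

Here $\mathbb EN_m=0$. We may assume that every $\mathbb Ed_{m,j}\ge\beta/2$, since otherwise (10) gives $P(\mathcal E)\le2e^{-c'T}=O(1/p)$.

*Part 1.* Apply (10) with $n=1$ and $x=\log(|\mathcal A|p^3)$, and take a union bound. Hanson–Wright with the same $x$ gives $\|\epsilon_m\|_F^2\lesssim pT$. Hence $\|N_m\|_F\le\sqrt{\alpha/T}\,\|\epsilon_m\|_F\lesssim\sqrt p$.

*Part 2.* Let $n$ be the size of the set being averaged over, and first replace $\zeta_{m,j}$ by $\widetilde\zeta_{m,j}=\xi_{m,j}/\mathbb Ed_{m,j}$. Taking $x=3\log p$ in (10) gives $\|\operatorname{mean}\widetilde\zeta_m^S\|_\infty\lesssim\omega/\sqrt n$.

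For a unit vector $u\in\mathbb R^p$, we have $\langle\operatorname{diag}(u),\widetilde\zeta_m^W\rangle=\langle H_m,N_m\rangle$ with $\|H_m\|_F\le2/\beta$. Taking $x=3p$ and a union bound over a $1/2$-net of the sphere, of size at most $5^p$, gives $\|\operatorname{mean}\widetilde\zeta_m^W\|_F\lesssim\sqrt{p/(nT)}$.

To undo the replacement, apply (10) to $H_m=\pm B_j'B_j$ with $x=n+3\log p$. A union bound over $j$ and the $2^n$ sign patterns gives $\operatorname{mean}_m|d_{m,j}-\mathbb Ed_{m,j}|\lesssim T^{-1/2}+\omega/\sqrt n$. By part 1, (8), and $\log p\le\sqrt T$,

$$\operatorname{mean}_m|\zeta_{m,j}-\widetilde\zeta_{m,j}|\lesssim\omega\big(T^{-1/2}+\omega/\sqrt n\big)\le\eta\omega+(nT)^{-1/2}.$$

Multiply by $\sqrt p$ for the $W$-part and by $\sqrt s$ for the $S$-part. Both results are $\lesssim\rho$ by (8).

*Part 3.* Let $n=|\mathcal A_S|$ and $b=S_{0,j}$. The events

$$E_m=\{|b+\zeta_{m,j}|\le c|b|,\ \beta\le d_{m,j}\le\alpha\}$$

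are independent. On $E_m$, the quadratic form $Q=bd_{m,j}+\xi_{m,j}$ satisfies $|Q|\le(2c\alpha/\beta)|\mathbb EQ|$. Lemma A.2 gives $P(E_m)\le2^{-9}$ for a small constant $c\le1/2$.

On $E_m$ we also have $|\xi_{m,j}|\ge\beta|b|/2$. For large $C$, (10) for a single source then gives $P(E_m)\le2e^{-x}$ with $x=24\log(p)/n$. The geometric mean of the two bounds is $e^{-x/2}/16$. So at least $n/4$ of the events occur with probability at most

$$2^n(e^{-x/2}/16)^{n/4}=p^{-3}.$$

Take a union bound over $j$. □

The rest of the proof is deterministic and takes place where $\mathcal E$ and the conclusions of Lemma A.3 hold.

**Proposition A.1.** *For $m\in\mathcal A$, write $\widehat\theta_m=\theta_m+\zeta_m+q_m$. Then, for every thin set $G$,*

$$\|q_m^W\|_F+\|\Pi_Gq_m^S\|_F\lesssim\rho+\tau\sqrt s.$$

*Proof.* Drop $m$ and put $\Delta=\widehat\theta-\theta$, which is thin. Both $\Delta^S$ and $q^S$ vanish outside $K$. Let $u$ be a thin unit pair with $\operatorname{supp}(u^S)\subset K$. The optimality condition for (3) gives a subgradient $U$ with $\|U\|_\infty\le1$ and

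$$\langle(L\Delta)\Gamma,Lu\rangle-\langle\xi,u\rangle=\langle N,u^W(\widehat\Phi-\Phi)\rangle+\langle F\Gamma,Lu\rangle-\tau\langle U,u^S\rangle.$$

The right side is $O((\nu+\tau)\sqrt s)$, by Lemma A.3(1), (9), and $\|u\|_1\lesssim\sqrt s$.

If $\Delta\neq0$, take $u=\Delta/\|\Delta\|$. The first part of Lemma A.1 gives $\|\Delta\|\lesssim(\omega+\nu+\tau)\sqrt s$. For general $u$, its second part and (8) now give

$$\Big|\sum_jd_jq_ju_j\Big|\lesssim(\nu+\tau)\sqrt s+(\eta+\nu)\|\Delta\|\lesssim(\nu+\tau+\eta\omega)\sqrt s\lesssim\rho+\tau\sqrt s.$$

Take the supremum over $u$ with $\operatorname{supp}(u^S)\subset G\cap K$, and use $d_j\ge\beta$. □

## B Proof of the Oracle Bound

**Lemma B.1.** *The pooled estimate satisfies $\|\bar\theta_0-\theta_0\|\lesssim R:=\rho+h_W+h_S+\tau\sqrt s$.*

*Proof.* Averaging Proposition A.1 over $\mathcal A_W$, and using (2) and Lemma A.3(2), gives $\|\bar W_0-W_0\|_F\lesssim R$.

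For $m\in\mathcal A_S$, write $\widehat S_m=S_0+\zeta_m^S+D_m$. By Proposition A.1 and (2), $\|\Pi_GD_m\|_F\lesssim R$ for every thin $G$. Moreover,

$$\bar S_0-S_0=\Pi_{\mathcal P}\operatorname{mean}_m(\zeta_m^S+D_m)-\Pi_{\mathcal P^c}S_0.$$

Each entry of $\mathcal P$ is nonzero in at least half of the $\widehat S_m$, so $\mathcal P$ is thin. By Lemma A.3(2), the first term has Frobenius norm $\lesssim R$.

In the second term, the entries below the threshold of Lemma A.3(3) have total norm $\lesssim\omega\sqrt{s/|\mathcal A_S|}\le\rho_S$. At any other entry $j\notin\mathcal P$, at least half of the sources have $\widehat S_{m,j}=0$, and for them $|D_{m,j}|=|S_{0,j}+\zeta_{m,j}|$. So at least a quarter of the sources have $|D_{m,j}|>c|S_{0,j}|$, which gives

$$S_{0,j}^2\le4c^{-2}\operatorname{mean}_mD_{m,j}^2.$$

These entries lie in the thin set $\operatorname{supp}(S_0)$, so their squares sum to $O(R^2)$. □

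*Proof of Theorem 1.1.* Up to an additive constant,

$$\ell_0(\theta)=\tfrac12\|(L\theta-A_0)\Gamma_0^{1/2}\|_F^2-\langle N_0,L\theta\rangle.$$

Comparing the penalized objective at $\widehat\delta$ with its value at $0$ gives

$$\frac\beta2\|L\widehat\theta_0-A_0\|_F^2-\frac\alpha2\|L\bar\theta_0-A_0\|_F^2\le\langle N_0,L\widehat\delta\rangle-p_\lambda(\widehat\delta)\le\kappa_\lambda\|\widehat\delta\|.$$

Put $x=\|\widehat\theta_0-\theta_0\|$. The pair $\widehat\theta_0-\theta_0$ is thin by Assumption 5. Lemmas A.1 and B.1 and (9) turn the last display into $x^2\lesssim R^2+\kappa_\lambda(x+R)$. Hence $x\lesssim R+\kappa_\lambda$, which is (4).

For (5), $-\nabla\ell_0(\widehat\theta_0)$ is a subgradient of the seminorm $p_\lambda$, so $\langle-\nabla\ell_0(\widehat\theta_0),v\rangle\le p_\lambda(v)$ for all $v$. For $\|v\|\le1$, this says

$$\langle N_0,Lv\rangle-p_\lambda(v)\le\langle(L\widehat\theta_0-A_0)\Gamma_0,Lv\rangle\lesssim x+\rho_W.$$

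The statement about (6) follows by squaring (4) and (5). □

## C Proof for the Counterexamples

*Proof of Proposition 2.1.* Take independent series with

$$\Phi=\widehat\Phi=p^{-1/2}\mathbf 1\mathbf 1',\qquad W_m=0,\qquad S_m=a_mI,\qquad\Sigma_m=(1-a_m^2)I,$$

where $a_0=1/2$ and $a_m=1/2+h$ for $m\ge1$. Let $0\le h\le T_0^{-1/2}$, $T\ge T_0\ge p^5$, and $M\le p^{1/4}$. All sources are informative, and each $K_m$ contains all entries. Set $r=k=1$, $s=p$, $\eta=p^{-1/4}$, $h_W=0$, and $h_S=h$. A zero threshold may be replaced by $1/T$ without effect.

Write $\omega_m=\sqrt{\log p/T_m}$ and $\phi=p^{-1/2}\mathbf 1$. Inequality (10) applies here to the target too. With probability tending to one, for all $m$,

$$\|\xi_m\|_\infty\le C_1\omega_m,\qquad\|\Gamma_m-I\|\le p\|\Gamma_m-I\|_\infty\le1/p.$$

This verifies all the assumptions except sparsity of the estimates, which we check next.

*The sources.* Take $\tau=10C_1\omega$. In row $i$, try weight $w$ and sparse row $(a_m+t)e_i'$. The residual correlation vector is $N_m'e_i-\Gamma_m(w\phi+te_i)$. Require it to be orthogonal to $\phi$ and to have $i$-th entry $\tau$.

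This linear system has matrix $I_2+O(p^{-1/2})$, so $|w|\le\tau/5$ and $|t+\tau|\le\tau/5$ for large $p$. Then $a_m+t>0$, and the other residual correlations are at most $\tau/10+O(\tau/\sqrt p)<\tau$ in absolute value. The candidate is therefore optimal. It is unique because these inequalities are strict and $\phi,e_i$ are linearly independent. Hence $\|\bar W_0\|\le\tau/5$, and $\bar S_0-S_0$ is diagonal with entries within $\tau/5$ of $h-\tau$.

*The target.* Take $\lambda^S=C_2\omega_0$. With $S$ fixed at $\bar S_0$, each optimal weight lies between its pooled value and its least-squares value, whatever $\lambda^W$ is. Both are $O(\omega_0)$, so all residual correlations are $O(\omega_0)$. For a large constant $C_2\ge C_1$ they are strictly below $\lambda^S$ in absolute value. Thus $\widehat S_0=\bar S_0$, and Assumption 5 holds.

In cases 1 and 2, choose $\lambda^W$ large enough that (7) holds and $\kappa_\lambda=0$. In cases 1 and 3 we take $M=1$, so $s\tau^2\lesssim\rho_S^2\le\mathcal R$.

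1. Take $T=T_0^2$ and $h=T_0^{-1/2}$. Then $\|S_1-S_0\|=h_S$ and $\tau=o(h)$. The squared error is $\gtrsim p/T_0$, whereas $\mathcal R\lesssim\sqrt{p\log p}/T_0$.

2. Take $M=\lfloor p^{1/4}\rfloor$, $T=T_0$, and $h=0$. The squared error is $\gtrsim p\log(p)/T$, whereas $\mathcal R\lesssim p\log(p)/(T\sqrt M)$.

3. Take $T=T_0^2$ and $h=0$, so that $\mathcal R\lesssim p\log(p)\,T_0^{-3/2}=o(1/T_0)$. For fixed $p$ and $T_0\to\infty$, the martingale central limit theorem gives $\sqrt{4T_0/3}\,N_0\Rightarrow Z$, a matrix of independent standard normals. With probability tending to one as $p\to\infty$, we have $\|Z\|<3\sqrt p$ and $\|Z\phi\|_\infty>\sqrt{\log p}$. If $T_0$ grows fast enough with $p$, it follows that
$$\kappa_\lambda\ge\|N_0\phi\|_\infty-C\|N_0\|/\sqrt p\ge T_0^{-1/2}$$
with probability tending to one. Since $\rho_W=o(T_0^{-1/2})$, (5) shows that the squared error is $\gtrsim1/T_0$. □
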